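# Quantile Residual Lifetime Regression Beyond the Design-Effect Ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

In marginal regression with cluster-level covariates, a cluster of $m$ positively and exchangeably dependent observations is usually taken to be worth a bounded number of independent ones. We show that this ceiling can disappear in quantile residual lifetime (QRL) regression when the slope is common to an interval of quantile levels, even though the dependence is left unspecified. When the true copula belongs to a class containing Clayton and Frank copulas, the information in a cluster grows with exponent $\gamma$ in $m$. Here $\gamma$ is a harmonic measure, evaluated at the nearest singularity of a function determined by the margin. For exponential margins, $\gamma$ is explicit and lies strictly between 0 and 1. If all levels are used, a Clayton cluster with parameter $\vartheta\ge1$ and exponential margins is asymptotically worth $\pi^2m/(\vartheta\log^2m)$ independent observations. With $n$ right-censored clusters, a data-driven combination of existing QRL estimators is asymptotically normal with variance at most $n^{-1}m^{-\gamma+o(1)}$. At baseline and in two-arm designs, no regular estimator has a better exponent.

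## 1. Introduction

Clustered failure times with cluster-level covariates arise in community randomized trials and in studies that record many similar events per subject. Their design rests on a familiar calculation. If the estimating functions of cluster members have correlation $\rho>0$, a cluster of size $m$ is worth $m/\{1+(m-1)\rho\}$ independent observations, and never more than $1/\rho$ (Kish, 1965; Moulton, 1986). We call this bound the design-effect ceiling.

QRL regression relates covariates to the quantiles of the lifetime remaining at a follow-up time $t_0$ (Jung et al., 2009; Li et al., 2016). Yu et al. (2025) extended it to clustered data through a marginal model, and the ceiling is visible in their simulations. In their Scenario 2, with exponential margins and a Clayton copula, raising $m$ from 3 to 10 lowers the standard deviation of the median slope at $t_0=0$ only from 0.313 to 0.283. They suggest working correlation matrices as a route to efficiency. That scenario has another feature, however: the slope is the same at every quantile level. We ask how much a large cluster is worth when this is used and the dependence remains unspecified.

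Related work falls into three groups. The first concerns clustered quantile estimation. Hagemann (2017) treats the quantile regression process with bounded cluster sizes, Yomakou et al. (2026) allow large clusters, and Noonan (2026) studies the effective sample size at a given threshold. The second combines quantile levels for independent data (Parzen, 1979; Koenker, 1984; Zou and Yuan, 2008; Zhao and Xiao, 2014), where the gain in regular models is a constant factor. Our estimator uses the same generalized least squares idea. The third concerns efficiency at a fixed cluster size. Additive scores for models with marginal constraints appear in Bickel et al. (1991) and Peng and Schick (2005), and Gray and Li (2002) compute optimal time-dependent weights for marginal hazards models. To our knowledge, the growth of the marginal-model information with $m$ has not been determined for these models.

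We show that combining levels can change the rate of convergence, and we find the exponent. The problem turns out to be one of analytic continuation from noisy values. Power laws for continuation to a point are known (Demanet and Townsend, 2019; Grabovsky and Hovsepyan, 2020; Trefethen, 2020). We use the classical tools of that subject, namely the two-constants theorem and the rational interpolation of Walsh (1969).

Section 2 introduces the model and the estimator. Section 3 gives the growth laws, the inference procedure and the information bound. Section 4 evaluates the results in the designs of Yu et al. (2025), and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Data and marginal QRL regression model

There are $n$ independent and identically distributed clusters of size $m$, and $N=nm$. Cluster $i$ has covariate $X_i=(1,Z_i^T)^T$, with $Z_i\in\mathbb R^p$, and failure times $T_{i1},\dots,T_{im}$ with a common conditional distribution. We observe $Y_{ij}=\min(T_{ij},C_{ij})$ and $\Delta_{ij}=I(T_{ij}\le C_{ij})$. The censoring times have survival function $G$, and $G_0=G/G(t_0)$.

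Fix $t_0\ge0$ and a window $J=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$. The model states that the $\tau$th quantile of $\log(T_{ij}-t_0)$, given $T_{ij}>t_0$ and $X_i$, is
$$
X_i^T\alpha(\tau)=\alpha_0(\tau)+Z_i^T\beta,\qquad \tau\in J. \tag{1}
$$
The function $\alpha_0$ and the dependence within clusters are unknown.

Write $\alpha_0=F^{-1}$, let $f=F'$, and define
$$
\phi(\tau)=f\{F^{-1}(\tau)\},\qquad \psi(\tau)=\frac{\phi(\tau)}{\tau(1-\tau)},\qquad r(X)=\Pr(T>t_0\mid X).
$$
Let $\bar r$ be the essential supremum of $r(X)$. Let $U_{ij}$ be the conditional probability integral transform of $T_{ij}$, and put $\mathcal C(u,v)=\Pr(U_{i1}\le u,U_{i2}\le v)$.

When $r(X)=r$, the uncensored QRL estimating function of one member is
$$
\xi_\tau(U)=I(U>1-r)\{I(U\le 1-r+r\tau)-\tau\}.
$$
For finitely many levels $\tau_k\in J$ with real weights $\mu_k$, put
$$
\sigma_m^2(\mu;r)=\operatorname{Var}\Big\{\frac1m\sum_{j=1}^m\sum_k\mu_k\xi_{\tau_k}(U_{ij})\Big\},\qquad
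\mathcal I_m(r)=\sup\frac{\{r\sum_k\mu_k\phi(\tau_k)\}^2}{\sigma_m^2(\mu;r)}, \tag{2}
$$
where the supremum is over levels and weights. Theorems 3 and 4 justify calling $\mathcal I_m(r)$ the information in a cluster. Under independence $\mathcal I_m=m\mathcal I_1$, so $\mathcal I_m/\mathcal I_1$ is the effective cluster size.

### 2.2 Estimation procedure

Let $\widehat G$ be the pooled Kaplan–Meier estimator and $\widehat G_0=\widehat G/\widehat G(t_0)$. The estimating function of Yu et al. (2025) is
$$
S_N(\alpha;\tau)=\frac1N\sum_{i,j}X_iI(Y_{ij}>t_0)\Big[\frac{\Delta_{ij}I\{Y_{ij}\le t_0+e^{X_i^T\alpha}\}}{\widehat G_0(Y_{ij})}-\tau\Big].
$$
It is a subgradient of a convex piecewise linear function of $\alpha$. Let $\widehat\alpha(\tau)=(\widehat\alpha_0(\tau),\widehat\beta(\tau)^T)^T$ be any minimizer of that function.

Let $\Lambda=-\log G_0$ and $y(v)=\Pr(Y\ge v)$, and let $M$ be the censoring martingale, with $dM(v)=dI(Y\le v,\Delta=0)-I(Y\ge v)\,d\Lambda(v)$. With $t_\tau=t_0+e^{X^T\alpha(\tau)}$, define
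$$
\iota_\tau=XI(Y>t_0)\Big\{\frac{\Delta I(Y\le t_\tau)}{G_0(Y)}-\tau\Big\}+\int_{t_0}^\infty\frac{R_\tau(v)}{y(v)}\,dM(v),\qquad
R_\tau(v)=E\frac{X\Delta I(v\le Y\le t_\tau)}{G_0(Y)}.
$$
Put $H=E\{I(Y>t_0)XX^T\}$, and let $\Pi$ be the matrix that deletes the intercept coordinate.

Take $K$ equally spaced levels $\tau_L=\tau_1<\dots<\tau_K=\tau_U$. Let $\widehat b$ stack the slopes $\widehat\beta(\tau_k)$, and let $\chi_i$ stack their influence functions
$$
-\phi(\tau_k)^{-1}\,\Pi H^{-1}\frac1m\sum_j\iota_{\tau_k,ij},\qquad k=1,\dots,K.
$$
We estimate $\Sigma=\operatorname{Var}(\chi_i)$ by $\widehat\Sigma=n^{-1}\sum_i\widehat\chi_i\widehat\chi_i^T$. Here $\widehat\chi_i$ uses $\widehat\alpha$, $\widehat G_0$, the Nelson–Aalen estimator of $\Lambda$, sample averages for $y$, $R_\tau$ and $H$, and
$$
\widehat\phi(\tau)=\frac{2h_n}{\widehat\alpha_0(\tau+h_n)-\widehat\alpha_0(\tau-h_n)},\qquad h_n=n^{-1/3}.
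$$
With $L=1_K\otimes I_p$, the pooled estimator is
$$
\widehat\beta=\widehat V_nL^T\widehat\Sigma^{-1}\widehat b,\qquad \widehat V_n=(L^T\widehat\Sigma^{-1}L)^{-1}. \tag{3}
$$
We write $V_n=(L^T\Sigma^{-1}L)^{-1}$. No copula is specified or fitted in (3).

## 3. Asymptotic Properties and Inference

### 3.1 Growth of the information

The following conditions concern the true distribution. Only the number of members observed changes with $m$.

**Condition 1.** $X$ is bounded, $E(XX^T)$ is nonsingular, $T$ has a continuous conditional distribution, and $r(X)$ is bounded away from zero. There is a compact interval $J'\subset(0,1)$, containing $J$ in its interior, such that
$$
\Pr\{\log(T-t_0)-Z^T\beta\le e\mid T>t_0,X\}=F(e)
$$
in a neighbourhood of $F^{-1}(J')$. In that neighbourhood $f$ is positive and continuously differentiable.

**Condition 2.** The sequence $U_{i1},U_{i2},\dots$ is independent of $X_i$, and is i.i.d. given a latent variable $W_i$. The $C_{ij}$ are i.i.d. and independent of everything else, with $G$ continuous. There is $t_u$ with $\Pr(Y>t_u)>0$ that exceeds the essential supremum of $\sup_{\tau\in J'}t_\tau$.

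**Condition 3.** There are a bounded convex domain $\Omega\subset\mathbb C$, symmetric about the real axis and containing $(0,1]$, a conformal map $\zeta$ of $\Omega$ onto the unit disc, and a zero-free holomorphic function $q$ on $\Omega$, such that
$$
\mathcal C(u,v)=uv\,q(u)q(v)\sum_{k\ge0}c_k\{\zeta(u)\zeta(v)\}^k,\qquad c_k>0,\quad c_k^{1/k}\to1.
$$
Both $\zeta$ and $q$ are real on the real axis.

**Condition 4.** On $J$, the function $\psi$ is analytic and satisfies $\mathcal D\psi=0$ for a nonzero linear differential operator $\mathcal D$ with polynomial coefficients.

Conditions 1–2 suffice for valid inference, and they allow $G\equiv1$. Conditions 3–4 determine the size of the gain. The following copulas have frailty representations (Marshall and Olkin, 1988) and satisfy Condition 3. Here $(a)_k$ is the rising factorial.

| Copula | $\zeta(u)$ | $q(u)$ | $c_k$ |
|---|---|---|---|
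| Clayton, $\vartheta\ge1$ | $1-u^\vartheta$ | $1$ | $(1/\vartheta)_k/k!$ |
| Frank, $\vartheta>0$ | $(1-e^{-\vartheta u})/(1-e^{-\vartheta})^{1/2}$ | $\zeta(u)/u$ | $1/\{\vartheta(k+1)\}$ |
| Ali–Mikhail–Haq, $0<\vartheta<1$ | $\vartheta^{1/2}(1-u)$ | $1$ | $1$ |

In each case the inverse $g$ of $\zeta$ satisfies $\operatorname{Re}\{1+zg''(z)/g'(z)\}>0$ on the disc, so it is univalent with convex image. Condition 4 holds for Weibull residual lifetimes, where $\psi(\tau)\propto-\log(1-\tau)/\tau$ and $\{(1-\tau)(\tau\psi)'\}'=0$. It also holds for log-logistic ones, where $\psi$ is constant.

Let $\Omega_r=\{\tau\in\mathbb C:1-r+r\tau\in\Omega\}$. Let $\omega_r$ be the harmonic measure of $J$ in $\Omega_r$: it is harmonic on $\Omega_r\setminus J$, equals 1 on $J$, and vanishes on $\partial\Omega_r$. Define
$$
\gamma(r)=\inf\big\{t\in(0,1):\ \psi|_J\text{ extends holomorphically to }\{\omega_r>t\}\big\},
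$$
with $\inf\emptyset=1$.

**Theorem 1.** (Growth exponent.) *Under Conditions 1–3, for every $r\in(0,1]$,*
$$
\limsup_{m\to\infty}\frac{\log\mathcal I_m(r)}{\log m}=\gamma(r).
$$
*If Condition 4 also holds, then $\mathcal I_m(r)=m^{\gamma(r)+o(1)}$. In contrast, the supremum in (2) over any fixed finite set of levels is bounded in $m$.*

**Corollary 1.** *Under Conditions 1–3, let the residual lifetimes be Weibull, for example exponential. Let $w$ map $\Omega$ conformally onto the right half-plane and be real and decreasing on the real axis. Put $w_L=w(1-r+r\tau_L)$ and $w_U=w(1-r+r\tau_U)$. Then*
$$
\gamma(r)=\omega_r(1)=\frac{\int_0^{w(1)}\{(w_U^2-x^2)(w_L^2-x^2)\}^{-1/2}dx}{\int_0^{w_U}\{(w_U^2-x^2)(w_L^2-x^2)\}^{-1/2}dx}\in(0,1). \tag{4}
$$
*For the Clayton copula, $w(u)=2u^{-\vartheta}-1$, and*
$$
\lim_{\tau_L\downarrow0}\gamma(1)=\frac2\pi\arcsin\frac{\tau_U^\vartheta}{2-\tau_U^\vartheta}.
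$$

Thus, for these margins, every window removes the ceiling, however short it is. The exponent tends to one as $\tau_U\uparrow1$. In the limiting case we can give an exact asymptotic formula.

**Theorem 2.** (All levels.) *Let the margins be exponential, let $t_0=0$, and let the copula be Clayton with $\vartheta\ge1$. If all levels in $(0,1)$ are allowed in (2), then $\mathcal I_1=1$ and*
$$
\mathcal I_m\sim\frac{\pi^2}{\vartheta}\,\frac{m}{\log^2m},\qquad m\to\infty.
$$

**Remark 1.** The mechanism is as follows. After division by $\tau(1-\tau)$, the latent cluster effect perturbs the estimating function by a random function that is holomorphic throughout $\Omega_r$. A change in $\beta$ perturbs it by a multiple of $\psi$. If $\psi$ has a singularity in $\Omega_r$, signed weights can nearly cancel the first perturbation and retain the second. Such weights amplify the within-cluster noise, whose variance is of order $1/m$. The exponent $\gamma$ is the best balance between these two errors.

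### 3.2 Inference

The next theorem shows that the gain survives censoring and estimation of the weights, when $m$ grows with $n$.

**Theorem 3.** (Asymptotic normality.) *Assume Conditions 1–2. Let $n\to\infty$ with $m=O(n^\varrho)$ for some $\varrho<1/3$, and let $K\to\infty$ with $\log^3m\le K=O(\log^3n)$.*

*(i) We have $n^{1/2}V_n^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,I_p)$ and $n(\widehat\beta-\beta)^T\widehat V_n^{-1}(\widehat\beta-\beta)\xrightarrow{d}\chi^2_p$.*

*(ii) If Conditions 3–4 hold and $m\to\infty$, all eigenvalues of $V_n$ are at most $m^{-\gamma(\bar r)+o(1)}$. They equal $m^{-\gamma(\bar r)+o(1)}$ if $r(X)$ is constant or $Z$ is a single binary variable.*

*(iii) If $m$ is fixed, $r(X)\equiv r$ and there is no censoring, then $V_n\to\{\mathcal I_m(r)\operatorname{Var}(Z)\}^{-1}$.*

The function $r(X)$ is constant at $t_0=0$, whatever the covariates. When $\gamma(\bar r)>0$ and $m\to\infty$, the pooled estimator converges faster than $n^{-1/2}$.

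**Theorem 4.** (Information bound.) *Assume Conditions 1–3, fix $m$, and let $r(X)$ take finitely many values. Consider the model in which (1) holds for each member and the joint law is otherwise unrestricted. Even without censoring, the limiting covariance of any regular estimator of $\beta$, scaled by $n^{1/2}$, is at least*
$$
\Pi\big[E\{\mathcal I_m(r(X))XX^T\}\big]^{-1}\Pi^T.
$$

For constant $r$, this bound is the limit in Theorem 3(iii). For binary $Z$ with arm-specific survival probabilities $r_z$, it is $\sum_z\{\Pr(Z=z)\mathcal I_m(r_z)\}^{-1}$. In both cases Theorem 1 shows that the bound is at least $m^{-\gamma(\bar r)+o(1)}$. Hence no working correlation or other regular procedure has a better exponent, and censoring does not reduce the exponent as long as the window lies within follow-up.

## 4. Illustrative Examples

We evaluate the formulas in three designs of Yu et al. (2025), reading each copula as the joint distribution function of the $U_{ij}$. The numbers below are analytic evaluations, and no simulation is reported.

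**Scenarios 2 and 5.** The margins are exponential. Kendall's tau is 0.5, which gives $\vartheta=2$ for the Clayton copula and $\vartheta\approx5.74$ for the Frank copula. Take $t_0=0$. In the Clayton case the uncensored median estimating functions have correlation $4/\sqrt7-1\approx0.51$, so for median regression a cluster is never worth two independent observations. With $\tau_L=0.1$, formula (4) gives the following exponents.

| | $\tau_U=0.5$ | $\tau_U=0.8$ | $\tau_U=0.9$ |
|---|---|---|---|
| Clayton | 0.09 | 0.31 | 0.48 |
| Frank | 0.02 | 0.12 | 0.26 |

The first two columns are compatible with the uniform censoring on $[0,20]$ in those designs. With all levels and no censoring, the effective size of a Clayton cluster is asymptotic to $\pi^2m/(2\log^2m)$.

**Scenario 3.** The copula is again Clayton with $\vartheta=2$. At $t_0=1$ we have $r=1$ and $\phi(\tau)=\tau(1-\tau)/\sigma$, so $\gamma=0$. In fact the ceiling remains.

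To see this, put $a=1/\vartheta$ and use the notation of (A.3) below. Expanding $1-u=1-(1-\zeta)^a$ shows that $\sigma\phi=h\cdot b_1$, where $h_0=0$ and $h_k=-(-a)_k/(k!\,c_k^{1/2})$ for $k\ge1$. Since $\sigma_m^2(\mu;1)\ge\|\sum_k\mu_kb_1(\tau_k)\|^2$, Gauss's summation formula gives
$$
\sigma^2\mathcal I_m(1)\le\|h\|^2=\frac{\Gamma(a)\Gamma(3a)}{\Gamma(2a)^2}-1=\frac\pi2-1.
$$
One uncensored observation has Fisher information $1/(3\sigma^2)$. A cluster of any size is therefore worth fewer than 1.72 such observations. Scenarios 2 and 3 share a copula, and yet only one of them has a ceiling.

**Remark 2.** The orientation of the copula also matters. In the usual gamma frailty model it is $1-U_{ij}$ that has the Clayton law, with $W\sim\text{Gamma}(a,1)$. For exponential margins and $t_0=0$, conjugacy gives
$$
\phi'(U)=1+\log(1-U)=aE(\log W-E\log W\mid U).
$$
The Cauchy–Schwarz inequality then yields $\mathcal I_m\le a^2\operatorname{Var}(\log W)$. Kendall's tau therefore does not determine whether there is a ceiling, even for a given margin.

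## 5. Discussion

The design-effect ceiling is a property of a fixed estimating function, and the marginal model need not share it. With cluster-level covariates and exchangeable members, a working correlation at one level cannot remove the ceiling, because equal weights on members already minimize the variance. Weighting across levels can remove it.

The results have several limits. They are asymptotic, and the gain from a few levels in small clusters can be modest. In uncensored Scenario 2 with $m=10$ and $t_0=0$, the optimal weights on the levels 0.25 and 0.5 are about $-0.26$ and $1.26$, and they reduce the variance of the median slope by about 6%. Signed weights also magnify departures from a common slope, so model (1) is a substantive assumption. We do not claim that the restriction $\varrho<1/3$ is sharp. Finally, when $r(X)$ varies and $Z$ is not binary, we have only an upper bound on the variance. Weights that depend on the covariates may then do better.

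## Appendix: Technical Proofs

Throughout, $c$ and $C$ denote positive constants that do not depend on $m$, $n$ or the chosen levels.

### A.1 Preliminaries

On $L^2(0,1)$ let $\mathcal Kg(u)=E\{g(U_2)\mid U_1=u\}$. This operator is self-adjoint, and $\langle g,\mathcal Kg\rangle=E[E\{g(U_1)\mid W\}^2]$ lies in $[0,\|g\|^2]$. For $g=\sum_k\mu_k\xi_{\tau_k}$,
$$
\sigma_m^2(\mu;r)=\frac{\|g\|^2}m+\Big(1-\frac1m\Big)\langle g,\mathcal Kg\rangle,\qquad
\|g\|^2=r\sum_{k,l}\mu_k\mu_l(\tau_k\wedge\tau_l-\tau_k\tau_l). \tag{A.1}
$$

Write $u=1-r+r\tau$. The closed span $\mathcal L$ of $\{\xi_\tau:\tau\in J\}$ consists of the mean-zero functions that vanish for $u\le1-r$ and are constant on each of the ranges $0<\tau<\tau_L$ and $\tau_U<\tau<1$. Let $s\in\mathcal L$ equal $\phi(\tau_L)/\tau_L$ on the first range, $\phi'(\tau)$ on $J$, and $-\phi(\tau_U)/(1-\tau_U)$ on the second range. Then $\langle s,\xi_\tau\rangle=r\phi(\tau)$ for $\tau\in J$.

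For a closed subspace $\mathcal N$ with orthogonal projection $P_{\mathcal N}$, let $A_{\mathcal N}=1+(m-1)P_{\mathcal N}\mathcal K$, acting on $\mathcal N$. The Cauchy–Schwarz inequality gives
$$
\mathcal I_m(r)=m\langle s,A_{\mathcal L}^{-1}s\rangle,\qquad\text{and hence}\qquad \mathcal I_1\le\mathcal I_m\le m\mathcal I_1. \tag{A.2}
$$

Under Condition 3, the map $\Phi(u)=uq(u)(c_k^{1/2}\zeta(u)^k)_{k\ge0}$ is holomorphic from $\Omega$ to $\ell^2$. Set $\Phi(0)=0$. With a dot denoting the bilinear pairing, $\mathcal C(u,v)=\Phi(u)\cdot\Phi(v)$. Since $\xi_\tau=I(U\le u)-(1-\tau)I(U\le1-r)-\tau$,
$$
\langle g,\mathcal Kg\rangle=\Big\|\sum_k\mu_kb_r(\tau_k)\Big\|^2,\qquad
b_r(\tau)=\Phi(1-r+r\tau)-(1-\tau)\Phi(1-r)-\tau\Phi(1). \tag{A.3}
$$
The function $b_r$ vanishes at 1, and at 0 if $0\in\Omega_r$. Thus $B_r(\tau)=b_r(\tau)/\{\tau(1-\tau)\}$ is holomorphic on $\Omega_r$.

The values of $\Phi$ at distinct points of $(0,1]$ are linearly independent, by the Vandermonde determinant. So are the $b_r(\tau_k)$, and this proves the last assertion of Theorem 1.

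Write $\omega=\omega_r$, $\gamma=\gamma(r)$ and $D_t=\{\omega>t\}$. The set $\Omega_r\setminus J$ is conformally an annulus. For $0<t<1$, $D_t$ is therefore a Jordan domain with analytic boundary, and it is symmetric about the real axis.

We use the two-constants theorem in the following form. If $g$ is holomorphic near $\overline{D_t}$, with $|g|\le M_0$ there and $|g|\le\varepsilon M_0$ on $J$ for some $\varepsilon\le1$, then
$$
|g|\le M_0\,\varepsilon^{\omega-t}\quad\text{on }D_t. \tag{A.4}
$$
This follows from the maximum principle for $\log|g|$ on $D_t\setminus J$.

### A.2 Proof of Theorem 1 and Corollary 1

**Upper bound.** By (A.2) we may assume $\gamma<1$. Fix $t\in(\gamma,1)$ and $\varepsilon\in(0,1-t)$. We approximate $\psi$ by $h\cdot B_r$, with $h\in\ell^2$ real and not too large.

Let $P(z)=\{z-\zeta(1)\}\{z-\zeta(1-r)\}$ if $r<1$, and $P(z)=z-\zeta(1)$ if $r=1$. Suppose $g$ is holomorphic near $\{|z|\le1+\eta\}$ and real on the real axis. Define $h$ by $\sum_kh_kc_k^{1/2}z^k=P(z)g(z)$. Cauchy's estimates and $c_k^{1/k}\to1$ give
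$$
\|h\|\le C_\eta\max_{|z|=1+\eta}|g|,\qquad h\cdot B_r(\tau)=Q(\tau)g(\zeta(u)),\qquad Q(\tau)=\frac{uq(u)P(\zeta(u))}{\tau(1-\tau)}. \tag{A.5}
$$

The function $Q$ is holomorphic on $\Omega_r$. Its only possible zero is a simple one at $\tau_*=1-1/r$, which occurs when $r<1$ and $0\in\Omega$. In that case $B_r(\tau_*)\ne0$, because $\Phi(1-r)$ and $\Phi(1)$ are linearly independent. If this zero lies in $D_\gamma$, choose a real $h^*$ with $h^*\cdot B_r(\tau_*)=\psi(\tau_*)$. Otherwise put $h^*=0$. Then $\widetilde\psi=(\psi-h^*\cdot B_r)/Q$ is holomorphic on $D_\gamma$ and real on the real axis.

Transfer $J$, $\omega$, $D_t$ and $\widetilde\psi$ to the unit disc by $z=\zeta(u)$, keeping their names. There are a probability measure $\mathfrak m$ on $J$ and a constant $c_*>0$ such that
$$
c_*\omega(z)=\int\log\Big|\frac{1-xz}{z-x}\Big|\,d\mathfrak m(x).
$$
This is the Green equilibrium potential of $J$ (Saff and Totik, 1997, Section II.5).

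Let $\Theta_d(z)=\prod_{l\le d}(z-x_{dl})/(1-x_{dl}z)$, where the empirical measures of the points $x_{dl}\in J$ converge weakly to $\mathfrak m$. Then $d^{-1}\log|\Theta_d|\to-c_*\omega$ locally uniformly in the disc minus $J$. By the maximum principle, $|\Theta_d|\le e^{-dc_*(1-\varepsilon+o(1))}$ on $D_{1-\varepsilon}$. For a small fixed $\eta$, we also have $|\Theta_d|\le e^{dc_*\varepsilon}$ on $\{|z|\le1+2\eta\}$. Define
$$
g_d(z)=\frac1{2\pi i}\oint_{\partial D_t}\Big\{1-\frac{\Theta_d(z)}{\Theta_d(x)}\Big\}\frac{\widetilde\psi(x)}{x-z}\,dx.
$$
This function is holomorphic for $|z|<1+2\eta$ and real on the real axis.

Take $d=\lceil\log m/(2c_*)\rceil$. Estimating the integral directly, and using Cauchy's formula inside $D_t$, we obtain
$$
\max_{|z|=1+\eta}|g_d|^2\le m^{t+\varepsilon+o(1)},\qquad \sup_{D_{1-\varepsilon}}|\widetilde\psi-g_d|^2\le m^{t+\varepsilon-1+o(1)}.
$$
Return to the variable $\tau$. Let $h$ be the sum of $h^*$ and the vector given by (A.5) for $g_d$, and put $e=\phi-h\cdot b_r$ on $J$. By Cauchy's estimate for the derivative,
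$$
\|h\|^2+m\|e\|_{C^1(J)}^2\le m^{t+\varepsilon+o(1)}.
$$
Extend $e$ linearly on both sides of $J$ so that $e(0)=e(1)=0$. For any levels and weights,
$$
\sum_k\mu_k\phi(\tau_k)=h\cdot\sum_k\mu_kb_r(\tau_k)+\int_0^1e'(v)\sum_k\mu_k\{I(v\le\tau_k)-\tau_k\}\,dv.
$$
By (A.1) and (A.3), for $m\ge2$ the square of this is at most $C(\|h\|^2+m\|e'\|_2^2)\,\sigma_m^2(\mu;r)$. Letting $t\downarrow\gamma$ and $\varepsilon\downarrow0$ proves $\mathcal I_m(r)\le m^{\gamma+o(1)}$.

**Lower bound.** By (A.2) we may assume $\gamma>0$. Fix $\gamma'\in(0,\gamma)$ and put $\delta=(\gamma-\gamma')/4$. Call a finite set of levels *separating at $m$* if no function $g$, holomorphic on $D_\delta$ and real on $J$, satisfies
$$
\sup_{D_\delta}|g|\le m^{\gamma'/2},\qquad \max_k|g(\tau_k)-\psi(\tau_k)|\le m^{(\gamma'-1)/2}. \tag{A.6}
$$

**Lemma 1.** *A set that is separating at $m$ carries weights with*
$$
\sum_k\mu_k\phi(\tau_k)=1,\qquad \sum_k|\mu_k|\le Cm^{(1-\gamma')/2},\qquad \sup_{0<r'\le r}\sigma_m^2(\mu;r')\le Cm^{-\gamma'}.
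$$

*Proof.* Consider the vectors $(g(\tau_k)+e_k)_k$, where $g$ satisfies the first bound in (A.6) and $|e_k|\le m^{(\gamma'-1)/2}$. They form a symmetric convex set, which is compact by Montel's theorem and does not contain $(\psi(\tau_k))_k$. A separating hyperplane gives real $\nu_k$ with
$$
\sum_k\nu_k\psi(\tau_k)=1,\qquad \sum_k|\nu_k|\le m^{(1-\gamma')/2},\qquad \Big|\sum_k\nu_kg(\tau_k)\Big|\le m^{-\gamma'/2}\sup_{D_\delta}|g|
$$
for all $g$ holomorphic on $D_\delta$ and real on $J$. Put $\mu_k=\nu_k/\{\tau_k(1-\tau_k)\}$.

For $r'\le r$, the point $1-r'+r'\tau$ lies on the segment from 1 to $1-r+r\tau$. By convexity, these points stay in a compact subset of $\Omega$ as $\tau$ ranges over $D_{\delta/2}$. Also $\|\Phi(1-r')\|\le1$. Hence $b_{r'}$ is bounded on $D_{\delta/2}$, uniformly in $r'$. The maximum principle, applied on a level curve between $\delta/2$ and $\delta$ that avoids 0 and 1, then bounds $B_{r'}$ uniformly on $D_\delta$.

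Taking $g=h\cdot B_{r'}$ for real unit vectors $h$ gives $\|\sum_k\mu_kb_{r'}(\tau_k)\|\le Cm^{-\gamma'/2}$. Now apply (A.1) and (A.3). ∎

Suppose that $\limsup\log\mathcal I_m/\log m<\gamma'$. By Lemma 1, no set is separating at any large $m$. Montel's theorem, applied along nested sets with dense union, gives $g_m$ satisfying (A.6) at every point of $J$.

Take $t\in(\gamma'+2\delta,\gamma)$. By (A.4) on $D_{2\delta}$, we have $|g_{2m}-g_m|\le Cm^{(\gamma'+2\delta-t)/2}$ on $D_t$. Hence $g_{2^l}$ converges uniformly on $D_t$ to a holomorphic extension of $\psi$, which contradicts $t<\gamma$. This proves the first assertion of Theorem 1. The second follows from Lemma 1 and the next lemma.

**Lemma 2.** *Under Condition 4, for all large $m$, every equally spaced grid from $\tau_L$ to $\tau_U$ with $K\ge\log^3m$ points is separating at $m$.*

*Proof.* Otherwise (A.6) holds for some $g_m$, on such a grid, along a sequence $m\to\infty$.

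We first pass from the grid to $J$. The difference $g_m-\psi$ is holomorphic and $O(m^{1/2})$ in a fixed ellipse with foci $\tau_L$ and $\tau_U$. Truncating its Chebyshev series gives a polynomial $p_m$ of degree $O(\log m)$, with error $O(m^{-1})$ on a smaller fixed ellipse. Markov's inequality gives $\|p_m'\|_J\le C\log^2m\,\|p_m\|_J$ in the supremum norm. The grid spacing is $O(\log^{-3}m)$, so $\|p_m\|_J\le2\max_k|p_m(\tau_k)|$ for large $m$. Markov's inequality and Cauchy's estimates now show that $g_m-\psi$, and each of its derivatives of fixed order, is at most $m^{(\gamma'-1)/2+o(1)}$ in modulus on $J$.

Since $\mathcal D\psi=0$, the same bound holds for $\mathcal Dg_m$ on $J$. Unlike $g_m-\psi$, the function $\mathcal Dg_m$ is holomorphic on all of $D_\delta$, and it is $O(m^{\gamma'/2})$ on $\overline{D_{2\delta}}$. Choose $t\in(\gamma'+2\delta,\gamma)$ so that $\partial D_t$ avoids the zeros of the leading coefficient of $\mathcal D$. By (A.4), $\mathcal Dg_m\to0$ uniformly on $\overline{D_t}$.

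Take a rectifiable path in $\overline{D_t}$ that avoids those zeros, starts in $J$, reaches $\partial D_t$ and goes once around it. Let $l$ be the order of $\mathcal D$. Along the path, $(g_m,g_m',\dots,g_m^{(l-1)})$ solves a linear system whose coefficients, forcing term and initial value are bounded uniformly in $m$. By Gronwall's inequality, $g_m$ is uniformly bounded on $\partial D_t$, and hence on $D_t$. A subsequence converges to a holomorphic extension of $\psi$ to $D_t$, which contradicts $t<\gamma$. ∎

**Proof of Corollary 1.** The domain $D_t$ is symmetric and simply connected, so it meets the real axis in an interval. If $t\ge\omega(1)$, then $1\notin D_t$ and $\log(1-\tau)$ extends to $D_t$. The extension vanishes at 0 if $0\in D_t$, so $\psi$ extends as well. If $t<\omega(1)$, then $[\tau_L,1]\subset D_t$, and the continuation of $\psi$ is unbounded as $\tau\uparrow1$. Thus $\gamma=\omega(1)$.

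The Schwarz–Christoffel map $w\mapsto\int_0^w\{(w_U^2-x^2)(w_L^2-x^2)\}^{-1/2}dx$ sends the first quadrant onto a rectangle. The imaginary half-axis goes to its left side, $[w_U,w_L]$ to its right side, and the rest of the real half-axis to its horizontal sides. Its real part, normalized and extended by even reflection, is therefore $\omega$ in the coordinate $w$. This gives (4). For the Clayton copula with $r=1$, we have $w_L\to\infty$ as $\tau_L\downarrow0$, and (4) tends to $(2/\pi)\arcsin\{w(1)/w_U\}$. ∎

### A.3 Proof of Theorem 2

Here $\mathcal L$ consists of all mean-zero functions, and (A.2) holds with $s=1+\log(1-U)$. In particular $\mathcal I_1=\|s\|^2=1$.

Put $a=1/\vartheta\le1$ and $V_j=U_j^{-\vartheta}-1$. Given $W\sim\text{Gamma}(a,1)$, the $V_j$ are independent exponential variables with rate $W$. Their marginal density is $p_a(v)=a(1+v)^{-a-1}$. For $\lambda>0$ let
$$
\varphi_\lambda(v)={}_2F_1(A,B;1;-v),\qquad A=-a/2+i\lambda,\quad B=-a/2-i\lambda.
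$$
At infinity, $\varphi_\lambda=O(v^{a/2})$ and $\varphi_\lambda'=O(v^{a/2-1})$.

Let $\widehat g(\lambda)=\int g\varphi_\lambda p_a\,dv$. The integral converges absolutely for $g\in L^2(p_a)$ bounded at infinity, and the transform extends to $L^2(p_a)$ by continuity. We use the Plancherel theorem for the Jacobi transform with parameters $(0,-a-1)$ (Koornwinder, 1984, Section 2). For $a\le1$ the only discrete component is the constant function, and the theorem reads
$$
\|g\|^2=\Big(\int gp_a\Big)^2+\int_0^\infty\widehat g(\lambda)^2\varpi(\lambda)\,d\lambda,\qquad
\varpi(\lambda)=\frac1{2\pi a}\Big|\frac{\Gamma(i\lambda-\frac a2)\Gamma(i\lambda+1+\frac a2)}{\Gamma(2i\lambda)}\Big|^2.
$$
By Stirling's formula, $\varpi(\lambda)\sim2\lambda/a$.

We first diagonalize $\mathcal K$. Let $\mathsf U(x)=U(A,1+A-B,x)$ be Tricomi's function. Two standard Laplace integrals (Olver et al., 2010, Sections 13.4 and 13.10) are
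$$
\int_0^\infty xe^{-xv}\varphi_\lambda(v)\,dv=x^A\mathsf U(x),
$$
$$
\int_0^\infty e^{-zx}x^{-B}\mathsf U(x)\,dx=\Gamma(1-A)\Gamma(1-B)\,z^{B-1}{}_2F_1(A,1-B;1;1-1/z).
$$
Given $V_1=v$, $W$ is gamma distributed with shape $a+1$ and rate $1+v$. Since $A+B=-a$, these integrals and Pfaff's transformation give
$$
E\{\varphi_\lambda(V_2)\mid V_1=v\}=\kappa(\lambda)\varphi_\lambda(v),\qquad \kappa(\lambda)=\frac{|\Gamma(1+a/2+i\lambda)|^2}{\Gamma(1+a)}.
$$
By symmetry and Fubini's theorem, $\widehat{\mathcal Kg}=\kappa\widehat g$ for bounded $g$, and hence on $L^2(p_a)$. Therefore
$$
\frac{\mathcal I_m}m=\int_0^\infty\frac{\widehat s(\lambda)^2\varpi(\lambda)}{1+(m-1)\kappa(\lambda)}\,d\lambda. \tag{A.7}
$$

We next find the tail of $\widehat s$. With $\rho(v)=av(1+v)^{-a}$, the hypergeometric equation is $-(\rho\varphi_\lambda')'=(\lambda^2+a^2/4)p_a\varphi_\lambda$. Also
$$
\rho(v)s'(v)=\frac{a^2v(1+v)^{-2a-1}}{1-(1+v)^{-a}}.
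$$
This function is analytic at 0 with value $a$. At infinity it is $O(v^{-2a})$, with derivative $O(v^{-2a-1})$. Hence $s_1=-(\rho s')'/p_a$ is bounded. Integrate by parts twice. The only nonzero boundary term comes from $\rho s'\varphi_\lambda$ at 0, so
$$
(\lambda^2+a^2/4)\,\widehat s(\lambda)=-a+\widehat s_1(\lambda).
$$
Since $\int\widehat s_1^{\,2}\varpi<\infty$, it follows that $\int_x^\infty\widehat s^{\,2}\varpi\,d\lambda\sim a/x^2$.

Finally, $\kappa$ is decreasing and $\log\kappa(\lambda)\sim-\pi\lambda$. The range $\lambda<(1-\varepsilon)\pi^{-1}\log m$ contributes $O(m^{-\varepsilon/2})$ to (A.7). On the range $\lambda>(1+\varepsilon)\pi^{-1}\log m$, the denominator tends to 1 uniformly. The denominator is always at least 1, so letting $\varepsilon\downarrow0$ gives $\mathcal I_m/m\sim a\pi^2/\log^2m$. ∎

### A.4 Proof of Theorem 3

Let $\mathbb P$ denote the average over all $N$ observations, and $P$ the expectation for one member.

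**Lemma 3.** *Under Conditions 1–2, for any sequence $m=m_n$,*
$$
\sup_{\tau\in J'}\big|\widehat\alpha(\tau)-\alpha(\tau)+\{\phi(\tau)H\}^{-1}\mathbb P\iota_\tau\big|=O_p(n^{-2/3}),\qquad \sup_{\tau\in J'}|\mathbb P\iota_\tau|=O_p(n^{-1/2}).
$$

*Proof.* Let $\bar g$ be the cluster average of a function $g$ of one member. By Jensen's inequality, its $L^2$ norm under any cluster law is at most that of $g$ under the averaged marginal law. Uniform entropy bounds and second moment bounds therefore pass to cluster averages, whatever $m$ is.

Consider a uniformly bounded class with $Pg^2\le\delta^2$ and uniform entropy integral $\mathcal J(\delta)$. Theorem 2.1 of van der Vaart and Wellner (2011), applied to the $n$ clusters, gives
$$
E\sup_g|(\mathbb P-P)g|\le C\big\{n^{-1/2}\mathcal J(\delta)+n^{-1}\mathcal J(\delta)^2/\delta^2\big\}. \tag{A.8}
$$
For classes of VC type, $\mathcal J(\delta)\le C\delta\{\log(e/\delta)\}^{1/2}$. For sums and products of these with functions of $Y$ of uniformly bounded variation, $\mathcal J(\delta)\le C\delta^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). For the latter classes, (A.8) is $O(n^{-1/2})$ in general, and $O(n^{-2/3})$ when the functions are uniformly $O(n^{-1/3})$.

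Put $\epsilon_n(t)=\mathbb P\int_{t_0}^tdM/y$. On $[t_0,t_u]$, both $\epsilon_n$ and $1/\widehat y-1/y$ are uniformly $O_p(n^{-1/2})$. With probability tending to one, their variations are bounded by a constant. The Nelson–Aalen estimator started at $t_0$ satisfies
$$
\widehat\Lambda(t)-\Lambda(t)=\epsilon_n(t)+\mathbb P\int_{t_0}^t(1/\widehat y-1/y)\,dM.
$$
For any fixed integrand the martingale integral has mean zero, so the last term is uniformly $O_p(n^{-2/3})$ by (A.8). The censoring times have no ties, so $-\log\widehat G_0-\widehat\Lambda=O_p(N^{-1})$. Hence, uniformly on $[t_0,t_u]$,
$$
1/\widehat G_0=(1+\epsilon_n)/G_0+O_p(n^{-2/3}).
$$

Insert this into $S_N(\alpha;\tau)$, for $\tau\in J'$ and $|\alpha-\alpha(\tau)|\le n^{-2/5}$.

- In the term containing $\epsilon_n$, replacing $\mathbb P$ by $P$ costs $O_p(n^{-2/3})$ by (A.8). Replacing $\alpha$ by $\alpha(\tau)$ then costs $O_p(n^{-9/10})$. By Fubini's theorem, what remains is $\mathbb P\int R_\tau\,dM/y$.
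- In the term with the true $G_0$, the increments in $\alpha$ form a class of VC type with $\delta=O(n^{-1/5})$. Their centred averages are uniformly $o_p(n^{-2/3})$. Their means are $\phi(\tau)H\{\alpha-\alpha(\tau)\}+O(n^{-4/5})$.

Thus, uniformly,
$$
S_N(\alpha;\tau)=\mathbb P\iota_\tau+\phi(\tau)H\{\alpha-\alpha(\tau)\}+O_p(n^{-2/3}).
$$
The same decomposition gives $\sup_\tau|\mathbb P\iota_\tau|=O_p(n^{-1/2})$.

Consider the sphere of radius $C'n^{-2/3}$ about $\alpha(\tau)-\{\phi(\tau)H\}^{-1}\mathbb P\iota_\tau$. For large $C'$, with probability close to one, $S_N$ has a positive outward component on this sphere for every $\tau$. By convexity, minimizers then exist and all lie within the sphere. ∎

**The covariance matrix.** Given the covariates and failure times, the $\iota_{\tau,ij}$ are independent over $j$, with means $G(t_0)X_i\xi_\tau(U_{ij})$. Let $\widetilde Z=G(t_0)\Pi H^{-1}X$, whose second moment matrix is positive definite. For $v=(v_1^T,\dots,v_K^T)^T$, put $\mu_k(X)=v_k^T\widetilde Z/\phi(\tau_k)$. Since $\iota_\tau$ is bounded, the conditional variance formula gives
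$$
0\le v^T\Sigma v-E\sigma_m^2\{\mu(X);r(X)\}\le\frac Cm\Big(\sum_k|v_k|\Big)^2. \tag{A.9}
$$
The inverse of the matrix $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ is tridiagonal, with entries $O(K)$. By (A.1) and (A.9), $\lambda_{\min}(\Sigma)\ge c/(mK)$.

**Its estimator.** We have $E|\iota_\tau-\iota_{\tau'}|^2\le C|\tau-\tau'|$. Lemma 3 and Chebyshev's inequality give
$$
\max_k|\widehat\phi(\tau_k)^{-1}-\phi(\tau_k)^{-1}|=O_p\big\{h_n+n^{-2/3}/h_n+K^{1/2}(nh_n)^{-1/2}\big\}=O_p(K^{1/2}n^{-1/3}).
$$
By (A.8) and Lemma 3, the fraction of uncensored observations whose indicator changes when $\alpha(\tau)$ is replaced by $\widehat\alpha(\tau)$ is uniformly $O_p(n^{-2/5})$. The errors in $\widehat G_0$, $\widehat y$, $\widehat\Lambda$, $\widehat R_\tau$ and $\widehat H$ are uniformly of at most this order.

The function $R_\tau/y$ has uniformly bounded variation, so integration by parts gives $\sup_\tau\mathbb P|\widehat\iota_\tau-\iota_\tau|=O_p(n^{-2/5})$. Also $\widehat\iota_\tau$ is uniformly bounded with probability tending to one. Each entry of $n^{-1}\sum_i\chi_i\chi_i^T$ has variance $O(n^{-1})$. Consequently $\|\widehat\Sigma-\Sigma\|=O_p(K^2n^{-1/3})$, and
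$$
\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}=I+\mathcal E,\qquad \|\mathcal E\|=O_p(mK^3n^{-1/3})=o_p(K^{-1}).
$$

**Part (i).** Lemma 3 gives
$$
n^{1/2}\Sigma^{-1/2}(\widehat b-L\beta)=n^{-1/2}\sum_i\Sigma^{-1/2}\chi_i+O_p(Km^{1/2}n^{-1/6}).
$$
The remainder is $o_p(1)$, and the leading term has norm $O_p(K^{1/2})$. The matrix $\Upsilon=\Sigma^{-1/2}LV_n^{1/2}$ has orthonormal columns. Therefore
$$
\begin{aligned}
n^{1/2}V_n^{-1/2}(\widehat\beta-\beta)&=\{\Upsilon^T(I+\mathcal E)^{-1}\Upsilon\}^{-1}\Upsilon^T(I+\mathcal E)^{-1}n^{1/2}\Sigma^{-1/2}(\widehat b-L\beta)\\
&=n^{-1/2}\sum_i\Upsilon^T\Sigma^{-1/2}\chi_i+o_p(1).
\end{aligned}
$$
The summands are independent, with mean zero, covariance $I_p$ and norm $O(Km^{1/2})=o(n^{1/2})$. Lindeberg's theorem applies. Moreover $V_n^{-1/2}\widehat V_nV_n^{-1/2}=\{\Upsilon^T(I+\mathcal E)^{-1}\Upsilon\}^{-1}\to I_p$ in probability, which gives the limit of the Wald statistic.

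**Part (ii).** For a unit vector $e$, we have $e^TV_ne=\min\{v^T\Sigma v:\sum_kv_k=e\}$. A single level shows that this is $O(1)$. If $0<\gamma'<\gamma(\bar r)$, take the weights of Lemmas 1–2 at $r=\bar r$, and put $v_k=\mu_k\phi(\tau_k)e$. Then (A.9) gives $e^TV_ne\le Cm^{-\gamma'}$.

Conversely, (A.9) and (2) give
$$
e^TV_ne\ge E\big\{r(X)^2(e^T\widetilde Z)^2/\mathcal I_m(r(X))\big\}.
$$
This is at least $c/\mathcal I_m(\bar r)$ if $r(X)$ is constant. The same holds for binary $Z$, where $|\widetilde Z|=\{\Pr(Z=z)r_z\}^{-1}$ in arm $z$. Now apply Theorem 1.

**Part (iii).** Without censoring, the difference in (A.9) is zero. Thus $\Sigma$ is a Kronecker product with factor $E\widetilde Z\widetilde Z^T=r^{-2}\operatorname{Var}(Z)^{-1}$. It follows that $V_n^{-1}$ is $\operatorname{Var}(Z)$ times the supremum in (2) over the grid. That supremum tends to $\mathcal I_m(r)$, because $\tau\mapsto\xi_\tau$ is continuous in $L^2$. ∎

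### A.5 Proof of Theorem 4

Fix $r$. We construct a family that shifts the quantiles in (1) exactly by $d$ and has Fisher information $\mathcal I_m(r)$ at $d=0$.

Coarsen $U$ by collapsing to a point each of three intervals: $u\le1-r$, and the two ranges of $\tau\in(0,1)$ on either side of $J'$. Let $\mathcal M\supset\mathcal L$ be the space of mean-zero, square integrable functions of the coarsened variable. The copula density is bounded on compact subsets of $(0,1)^2$, so a coarsened pair has a bounded density relative to the product of its margins. Hence $P_{\mathcal N}\mathcal K$ maps $\mathcal N$ boundedly into $L^\infty$, for $\mathcal N=\mathcal M$ and for $\mathcal N=\mathcal L$. From $A_{\mathcal N}\ge1$ and $A_{\mathcal N}^{-1}g=g-(m-1)P_{\mathcal N}\mathcal KA_{\mathcal N}^{-1}g$, we obtain
$$
\|A_{\mathcal N}^{-1}g\|_2\le\|g\|_2,\qquad \|A_{\mathcal N}^{-1}g\|_\infty\le C_m\|g\|_\infty. \tag{A.10}
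$$
Put $g_*=A_{\mathcal L}^{-1}s$ and $\widetilde s=A_{\mathcal M}g_*$. Both are bounded, and $P_{\mathcal L}\widetilde s=s$.

Under the marginal density $1-d\widetilde s$, the event $U>1-r$ has probability $r_d=r+O(d)$. Given this event, $(U-1+r)/r$ has distribution function $\tau-d\langle\widetilde s,\xi_\tau\rangle/r_d$. On $J$ this equals $\tau-d\phi(\tau)r/r_d$.

The distribution function we need is $F\{F^{-1}(\tau)-d\}$, on the interval $J_d$ where its value lies in $J$. The endpoints of $J_d$ are within $O(d)$ of those of $J$. Let $e_d$ be the required function minus the one just obtained. Then $e_d=o(d)$ in $C^1(J)$, and $e_d'=O(d)$ on $J'$. Redefine $e_d$ outside $J_d$ by linear interpolation to $e_d(0)=e_d(1)=0$, and put
$$
y_d(u)=-d\widetilde s(u)+\frac{r_d}r\,e_d'\Big(\frac{u-1+r}r\Big)I(u>1-r).
$$
Then $y_d\in\mathcal M$, $\|y_d\|_\infty=O(d)$ and $\|y_d+d\widetilde s\|_2=o(d)$. The marginal density $1+y_d$ shifts every quantile in (1) by exactly $d$.

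Give the cluster the density $1+\sum_j(A_{\mathcal M}^{-1}y_d)(U_j)$ relative to its true law. By (A.10), this is positive for small $d$. Each coarsened margin has density $1+y_d$, and the coarsened margin determines the quantiles in (1). Again by (A.10), the family is differentiable in quadratic mean, with score $-\sum_jg_*(U_j)$. By (A.2), the variance of this score is $m\langle g_*,A_{\mathcal L}g_*\rangle=\mathcal I_m(r)$.

Carry out this construction for each of the finitely many values of $r(X)$, with $d=X^T\eta$ and the law of $X$ unchanged. The resulting submodel satisfies (1) with slope $\beta+\Pi\eta$. Its Fisher information at $\eta=0$ is $E\{\mathcal I_m(r(X))XX^T\}$. The convolution theorem (van der Vaart, 1998, Theorem 8.8) gives the stated bound. ∎

## References

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19, 1316–1346.

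Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 297–331.

Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36; arXiv:1907.13325.

Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. *Lifetime Data Anal.* 8, 5–19.

Hagemann, A. (2017). Cluster-robust bootstrap inference in quantile regression models. *J. Amer. Statist. Assoc.* 112, 446–456.

Jung, S.-H., Jeong, J.-H. and Bandos, H. (2009). Regression on quantile residual life. *Biometrics* 65, 1203–1212.

Kish, L. (1965). *Survey Sampling*. Wiley.

Koenker, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* 2, 323–325.

Koornwinder, T. H. (1984). Jacobi functions and analysis on noncompact semisimple Lie groups. In *Special Functions: Group Theoretical Aspects and Applications*, 1–85. Reidel.

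Li, R., Huang, X. and Cortes, J. (2016). Quantile residual life regression with longitudinal biomarker measurements for dynamic prediction. *J. R. Stat. Soc. C* 65, 755–773.

Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. *J. Amer. Statist. Assoc.* 83, 834–841.

Moulton, B. R. (1986). Random group effects and the precision of regression estimates. *J. Econometrics* 32, 385–397.

Noonan, A. (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74, 105–121.

Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the least-squares approach. *J. Multivariate Anal.* 95, 385–409.

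Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 901–915.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* 5, 192–203.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. American Mathematical Society.

Yomakou, A. M., Taamouti, A. and Tsyawo, E. S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

Yu, T., Xiang, L. and Jeong, J.-H. (2025). Quantile residual lifetime regression for multivariate failure time data. arXiv:2503.00716; *Statistica Sinica*, doi:10.5705/ss.202024.0369.

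Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36, 1108–1126.
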